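# Control of Fuzzy Discrete Event Systems with a Local Specification: Undecidability with One Supervisor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Ying characterized the fuzzy languages that partially observing supervisors can achieve, and left local specifications open. We show that their characterization has no effective counterpart when the specification bounds the projection of the closed-loop behavior onto a set of local events, even for one supervisor. Fix the sets $E_c,E_o,E_l$ of controllable, observable, and local events. For finite maxmin automata, the existence of a supervisor is decidable if and only if $E_c\subseteq E_o$, or $E_o\subseteq E_l$, or $E_l\subseteq E_c\cap E_o$, or $|E_l|\le1$. The remaining cases are then examined for plants in which every cycle contains a local event. If all local events are observable, the problem is Ackermann-complete for these plants, and finite-state supervisors suffice but have no primitive recursive size bound. If some local event is unobservable, the problem stays undecidable. The lower bounds hold for crisp plants and a fixed specification.

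## I. Introduction

Supervisory control of discrete event systems (DES), initiated by Ramadge and Wonham [1], asks how events should be disabled so that a plant behaves as specified. Lin and Ying [2] introduced fuzzy DES to model imprecise transitions. For plants given by maxmin automata, Cao and Ying [3] proved that a partially observing supervisor can achieve a fuzzy language exactly when the language is controllable and observable. They also treated specifications given by a lower and an upper bound, and decentralized supervisors.

All these specifications are global: they assign grades to complete event strings. A designer, however, is often concerned with only some of the events, and does not care how the plant realizes them internally. The last of the open problems in [3] is decentralized control with local specifications. No formulation is fixed there. We take the supervisory control problem of [3] and impose its two bounds on a projection of the closed-loop behavior.

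For crisp DES, requirements on subalphabets go back to Lin and Wonham [4]; see also [5], [6]. With global bounds, even a maximally permissive supervisor can be computed [7]. Hierarchical control handles a specification on a subalphabet through sufficient conditions on the plant, such as observation consistency [8]. Miao, Komenda, Masopust, and Ji [9] recently proved that this condition is undecidable, and PSPACE-complete if every cycle contains an observable high-level event. Their results concern the sufficient condition rather than the existence of a supervisor. The undecidability results on existence in [10]–[12] use at least two supervisors.

The aim here is to determine when the existence question is decidable for one supervisor and one local specification. Three results are obtained.

1\) Every fixed choice of controllable, observable, and local events is classified. The problem is undecidable outside four explicit cases. It can be undecidable with four events and a two-state specification, although the supervisor observes every specified event.

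2\) Suppose that the four cases fail, all local events are observable, and every cycle of the plant contains a local event. Then the problem is Ackermann-complete, and the smallest supervisors are of non-primitive-recursive size. These are plants on which observation consistency is decidable in polynomial space [9].

3\) For the same event sets and unrestricted plants, a fuzzy instance cannot be solved level by level. With the grades $0,\frac12,1$, the problem is undecidable even when each level has a one-state solution. Undecidability also passes to two supervisors with nested observations.

Several ideas are borrowed. Letting a word announce a run of an unreliable counter machine, with an accept-all state for false announcements, comes from Hofman and Totzke [13]. Passing to undecidability by quantifying over an initial value follows Mayr [14] and Almagor *et al.* [15]. Repeated halving of a population occurs in [16], and truncating a game by Dickson's lemma in [17]. The new ingredient is a way to obtain counters from a finite plant: a counter is stored in the *number of observations* that share one local history.

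Section II fixes the notation. Section III states the classification, Section IV gives the constructions for the lower bounds, Section V works through an example, and Section VI concludes. Appendix I develops the tools for the upper bounds, and Appendix II contains the proofs.

## II. Preliminaries

### A. Fuzzy DES under Partial Observation

We use the model of [3]. A *fuzzy automaton* is $G=(Q,E,\delta,q_0)$ with $\delta:Q\times E\times Q\to[0,1]$. In this paper $Q$ is finite and the grades are rational. The grade of a path is the minimum of its transition grades, and $\delta(q_0,s,q)$ is the maximal grade of a path from $q_0$ to $q$ labelled $s$. The generated fuzzy language is $\mathcal L(s)=\bigvee_q\delta(q_0,s,q)$. Thus $\mathcal L(\epsilon)=1$, and grades do not increase when a string is extended.

Fuzzy languages are ordered pointwise by $\subseteq$. For $\alpha>0$, the $\alpha$-*cut* of $\mathcal L$ is the regular language $\{s:\mathcal L(s)\ge\alpha\}$. A fuzzy language with grades in $\{0,1\}$ is *crisp* and is identified with its support.

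Let $E_c,E_o\subseteq E$ be the controllable and the observable events, and let $P:E^*\to E_o^*$ erase the events outside $E_o$. A *supervisor* $S$ assigns a degree $S(o)(e)\in[0,1]$ to each observation $o\in E_o^*$ and event $e$, with $S(o)(e)=1$ for $e\notin E_c$. The closed-loop behavior is
$$\mathcal L^S(s)=\mathcal L(s)\wedge\lambda_S(s),$$
where $\lambda_S(\epsilon)=1$ and $\lambda_S(se)=\lambda_S(s)\wedge S(P(s))(e)$. For a crisp plant and a crisp supervisor we write $L^S$. A supervisor is *finite-state* if $S(o)$ is the output of a deterministic finite automaton after reading $o$.

### B. Counter Machines and Complexity

A *counter machine* $N$ has finite sets $R$ of states, $C$ of counters, and $T$ of transitions, and states $r_0\ne r_f$. A transition $(r,\mathit{op},r')$ increments a counter, decrements it, or tests it. A test can be executed only if the counter is zero. A decrement can always be executed: at zero it leaves the counter unchanged and is called an *error*. The machine *accepts from* $\nu\in\mathbb N^C$ if some run from $(r_0,\nu)$ reaches $r_f$.

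Let $\mathrm{Ack}$ be the Ackermann function. Following [18], *Ackermannian time* means time $\mathrm{Ack}(p(n))$ for a primitive recursive $p$, and hardness refers to primitive recursive reductions. This class is closed under complement, and its hard problems are not primitive recursive. We use three known facts.

**F1)** Acceptance from the zero valuation is Ackermann-hard [18], [19]. This is usually stated for machines whose counters may increase spontaneously [13, Sec. 4]. The two versions agree, since any run with spontaneous increases can be followed in our semantics with pointwise smaller values, and an error is an increase followed by a decrement.

**F2)** There is a primitive recursive $p$ with the following property [18], [20]. If a sequence $x_0,x_1,\dots$ in $\mathbb N^k$ has $\|x_i\|_\infty\le b^i$, and $x_i\le x_j$ holds for no $i<j$, then its length is at most $\mathrm{Ack}(p(k+b))$.

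**F3)** Given nonerasing morphisms $f,f':\{1,\dots,k\}^*\to\{0,1\}^*$, it is undecidable whether $f(x)=f'(x)$ for some infinite sequence $x$ [21].

## III. Local Specifications

Let $E_l\subseteq E$ be a set of *local* events, with projection $P_l:E^*\to E_l^*$. As in [3, Appendix I], it extends to fuzzy languages by
$$\mathcal P_l(\mathcal M)(w)=\bigvee\{\mathcal M(s):P_l(s)=w\}.$$
We call $(E,E_c,E_o,E_l)$ an *architecture* and regard it as fixed.

**Definition 1.** An instance of the *Local Supervisory Control Problem* (LSCP) consists of fuzzy automata for a plant $\mathcal L$ over $E$ and for languages $\mathcal A\subseteq\mathcal K$ over $E_l$. The question is whether there is a supervisor $S$, called a *solution*, with
$$\mathcal A\subseteq\mathcal P_l(\mathcal L^S)\subseteq\mathcal K.$$
The instance is *exact* if $\mathcal A=\mathcal K$. A supervisor satisfying the second inclusion is *legal*.

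**Remark 1.** For $E_l=E$ this is the problem solved by [3, Corollary 1]. The requirement $\mathcal L^S(s)=\mathcal L(s)\wedge\mathcal K(P_l(s))$ for all $s$, which is sometimes also called local, is a global specification and is covered by [3] as well. LSCP differs in that it does not say which plant string must realize a local string.

**Definition 2.** A plant is *prompt* if, for some $d$, no string of positive grade contains $d$ consecutive events outside $E_l$.

Equivalently, every reachable cycle of transitions of positive grade contains a local event. One can then take $d=|Q|$.

Consider the following conditions on an architecture:

- **D1)** $E_c\subseteq E_o$;
- **D2)** $E_o\subseteq E_l$;
- **D3)** $E_l\subseteq E_c\cap E_o$;
- **D4)** $|E_l|\le1$.

**Theorem 1.** *Fix an architecture.*

1. *If one of D1)–D4) holds, LSCP is decidable in elementary time.*
2. *If none holds and $E_l\subseteq E_o$, LSCP is undecidable, and it is Ackermann-complete on prompt plants.*
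3. *If none holds and $E_l\not\subseteq E_o$, LSCP is undecidable even on prompt plants.*

*The lower bounds hold for exact instances with a crisp plant and a crisp specification that depends only on the architecture.*

*Proof:* Assembled in Appendix II from the results below.

**Remark 2.** Condition D1) is the hypothesis of [3, Theorem 4], under which controllable and observable languages are normal. One exception to it can destroy decidability. Indeed, case 2) includes
$$E=\{y,z,h,u\},\quad E_c=\{u\},\quad E_o=\{y,z,h\},\quad E_l=\{y,z\}.$$

Let $V$ consist of $0$, $1$, and the transition grades of the three input automata.

**Lemma 1.** *A solvable instance has a solution with degrees in $V$.*

From now on, all supervisors take their degrees in $V$. In particular, supervisors for crisp instances are crisp. The upper bounds are as follows.

**Proposition 1.** *Under any of D1)–D4), LSCP is decidable in elementary time.*

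**Proposition 2.** *If $E_l\subseteq E_o$, then LSCP on prompt plants is decidable in Ackermannian time, and every solvable instance with a prompt plant has a finite-state solution.*

*Proof:* All three statements are proved in Appendix II.

## IV. Lower Bounds

Throughout this section, none of D1)–D4) holds.

### A. All Local Events Observable

Suppose that $E_l\subseteq E_o$. Then there are four distinct events
$$u\in E_c\setminus E_o,\qquad h\in E_o\setminus E_l,\qquad z\in E_l\setminus E_c,\qquad y\in E_l\setminus\{z\}.$$
The events $h$ and $y$ may or may not be controllable. The specification is
$$K=\{y,yz\}^*.$$
It requires each $z$ to follow a $y$ immediately in the local string, and it requires all such local strings to remain possible. Call the positive integers *symbols*, and encode a symbol $j$ by $\langle j\rangle=y^jz$. Then $K$ is the set of prefixes of concatenations of codewords.

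Let $N$ be a counter machine. Identify the symbols $1,\dots,2|T|$ with the pairs $(t,\beta)\in T\times\{0,1\}$, and call all larger symbols *end symbols*. Let $X=R\cup C\cup\{\top\}$ be the set of *kinds*. The following table assigns to each kind $x$ and symbol $j$ a list $\phi(x,j)$ of kinds, indexed from $0$.

| Kind $x$ | Symbol $j$ | $\phi(x,j)$ |
|---|---|---|
| $\top$ | any | $(\top)$ |
| state $r$ | $(t,\beta)$, $t$ goes from $r$ to $r'$ and increments $c$ | $(r',c)$ |
| state $r$ | $(t,\beta)$, $t$ goes from $r$ to $r'$ and is not an increment | $(r')$ |
| state $r$ | $(t,\beta)$, $t$ does not start at $r$ | $(\top)$ |
| state $r$ | end symbol | $(\top)$ if $r\ne r_f$, empty if $r=r_f$ |
| counter $c$ | $(t,\beta)$, $t$ increments $c$ | $(c,c)$ |
| counter $c$ | $(t,\beta)$, $t$ tests $c$ | $(\top)$ |
| counter $c$ | any other $(t,\beta)$ | $(c)$ |
| counter $c$ | end symbol | empty |

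A bit $b$ is *wrong* for $(x,j)$ if $x$ is a counter, $j=(t,\beta)$, the transition $t$ decrements $x$, and $b\ne\beta$. Put
$$g_0=uh,\qquad g_1=hu.$$
These two words have the same observation.

We form a graph whose edges are labelled by words. For every kind $x$, symbol $j$, index $i$ of $\phi(x,j)$, and bit $b$ that is not wrong for $(x,j)$, there is an edge
$$x\xrightarrow{\ g_b\,\langle j\rangle\,h^{2i}\ }\phi(x,j)_i.\tag{1}$$
Every kind also has an *alarm edge* to a sink $\bot$:
$$x\xrightarrow{\ uhuz\ }\bot.\tag{2}$$
The crisp plant $G_0$ generates the prefixes of the labels of paths from $r_0$. It is prompt.

For the second plant, distinguish a counter $B$. Let $\nu_n$ give $B$ the value $n$ and all other counters the value zero. Add a vertex $\iota$ and, for all $i,k\ge0$ and bits $b,b'$, the edges
$$\iota\xrightarrow{\ h^{4i}\ }B,\qquad \iota\xrightarrow{\ h^{4i+2}\ }r_0,\qquad \iota\xrightarrow{\ h^{4i+2}\,g_b\,h^{2k+1}\,g_{b'}\,z\ }\bot.\tag{3}$$
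The edges into $\bot$ are again called alarm edges. The plant $G_\infty$ generates the prefixes of the labels of paths from $\iota$.

The labels between any two vertices form a regular set, so finite automata for both plants can be computed from $N$ in elementary time.

**Proposition 3.** *For the exact specification $K$:*

1. *$G_0$ has a solution if and only if $N$ does not accept from the zero valuation.*
2. *$G_\infty$ has a solution if and only if, for some $n$, $N$ does not accept from $\nu_n$.*

*When a solution exists, there is one that disables only $u$.*

Intuitively, a counter value $n$ is represented by $2^n-1$ different observations. An increment doubles them. At a decrement, the supervisor must guess the bit $\beta$ at each of them, and the alarm prevents it from guessing both values. In the worst case only half of them survive.

**Lemma 2.** *From a deterministic Minsky machine $M$ one can construct a counter machine $N$ such that $M$ halts if and only if, for some $n$, $N$ does not accept from $\nu_n$. Moreover, $N$ enters $r_f$ only by a test of $B$.*

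### B. Some Local Event Unobservable

Here undecidability does not need cycles of nonlocal events.

**Proposition 4.** *Suppose that $E_l\not\subseteq E_o$. There are events $a,y\in E_l$ such that LSCP is undecidable for prompt crisp plants and the exact specification*
$$K'=a^*\cup\{a^{2m}y:m\ge1\}.$$

This applies to the three-event architecture $E=\{a,y,h\}$, $E_c=\{a\}$, $E_o=\{h\}$, $E_l=\{a,y\}$. With at most two events, D2) or D4) always holds.

### C. Consequences

The first consequence concerns memory.

**Corollary 1.** *In case 2) of Theorem 1, the following hold.*

1. *Existence of a finite-state solution is undecidable. No computable function of the instance size bounds the size of the smallest one, when one exists.*
2. *On prompt plants, no primitive recursive function gives such a bound.*

The second concerns grades. For $E_l=E$, consider the supervisor $S(o)(e)=\bigvee\{\mathcal A(se):P(s)=o\}$, $e\in E_c$, taken from the proof of [3, Theorem 1]. Each of its cuts is the least crisp supervisor admitting the corresponding cut of $\mathcal A$. A global instance is therefore solvable as soon as all its cuts are. This fails for local specifications.

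**Corollary 2.** *In case 2) of Theorem 1, LSCP is undecidable for exact instances with grades in $\{0,\frac12,1\}$ whose two cuts both have one-state solutions.*

Finally, consider the decentralized setting of [3, Sec. IV]. Supervisor $S_i$, $i=1,2$, controls $E_{ic}$ and observes $E_{io}$, and the two degrees are combined by the minimum. Let $\mathcal P_i$ be the fuzzy projection onto $E_{io}$.

**Corollary 3.** *Suppose that $E_{2o}\subsetneq E_{1o}$, $|E_{2o}|\ge2$, $E_{1c}\not\subseteq E_{1o}$, and $E_{2o}\not\subseteq E_{1c}\cup E_{2c}$. Given a plant and bounds $\mathcal A_i\subseteq\mathcal K_i$ over $E_{io}$, it is undecidable whether there are supervisors with*
$$\mathcal A_i\subseteq\mathcal P_i(\mathcal L^{S_1\wedge S_2})\subseteq\mathcal K_i,\qquad i=1,2.$$

*Proof:* Appendix II proves all the statements of this section.

## V. An Illustrative Example

Let $N$ have one counter $c$ and a single path from $r_0$ to $r_f$, with the operations increment, increment, decrement, test. It does not accept from zero, so $G_0$ should have a solution.

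Let $w_1,w_2$ be codewords for the two increments. By (1), three observations with local history $w_1w_2$ lead to the vertex $c$:
$$o_1=hw_1hw_2h^2,\qquad o_2=hw_1h^3w_2,\qquad o_3=hw_1h^3w_2h^2.$$
At each $o_i$ the supervisor can enable $u$ at once, which permits $g_0$, or after one more $h$, which permits $g_1$. Enabling it at both moments would permit $uhuz$ and violate $K$.

Suppose that it permits $g_0$ at $o_2$ and $g_1$ at $o_1$ and $o_3$. Whichever bit accompanies the decrement, some string continues at the vertex $c$. The test then sends it to $\top$, from which every further codeword can be produced.

If the supervisor makes the same choice at all three observations, the opposite bit stops all three. Only the vertex $r_f$ is reached after the test, so an end symbol cannot follow. Every solution must therefore act differently at observations with the same vertex and the same local history.

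Now insert a second decrement before the test, so that $N$ accepts. Suitable bits reduce the three observations to at most one, and then to none. No solution exists.

## VI. Conclusion

We have classified the single-supervisor architectures for which a specification on projected behavior leads to a decidable existence problem. Outside four cases, no effective condition can take the place of controllability and observability. Excluding cycles of nonlocal events restores decidability in the remaining cases exactly when all local events are observable, and the cost is then Ackermannian.

Two questions remain. We have not determined the precise complexity under each of D1)–D4). Also, Corollary 3 identifies only one family of undecidable decentralized architectures, and a full classification with several supervisors is open.

## Appendix I: Types of Observations

Let $\Gamma$ be the set of *patterns*, that is, of maps $\gamma:E\to V$ with $\gamma(e)=1$ for $e\notin E_c$. For $w\in E_l^*$, let $\kappa(w)$ be the pair of vectors listing the grades with which the automata for $\mathcal A$ and $\mathcal K$ reach their states on $w$. The *summary* of a string $s$ is
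$$\mu_S(s)=\big(\delta(q_0,s,\cdot),\ \lambda_S(s),\ \kappa(P_l(s))\big).$$
There are at most exponentially many summaries. The summary of $s$ determines $\mathcal L^S(s)$, $\mathcal A(P_l(s))$, and $\mathcal K(P_l(s))$. Together with $S(P(s))$ and $e$, it determines $\mu_S(se)$.

The *type* of an observation $o$ is
$$Z_S(o)=\{\mu_S(s):P(s)=o,\ s\in\{\epsilon\}\cup E^*E_o\}.$$
The initial type $Z_0=Z_S(\epsilon)$ does not depend on $S$.

Given a type $Z$ and a pattern $\gamma$, close $Z$ under the updates by unobservable events with pattern $\gamma$. Call $(Z,\gamma)$ *legal* if, in every summary of this closure, the closed-loop grade is at most the grade in $\mathcal K$. For $e\in E_o$, let $\Delta(Z,\gamma,e)$ be the result of updating the closure by $e$. Then
$$Z_S(oe)=\Delta(Z_S(o),S(o),e),$$
and $S$ is legal if and only if every pair $(Z_S(o),S(o))$ is legal.

Let $W$ be the largest set of types such that each $Z\in W$ has a pattern $\gamma_Z$ for which $(Z,\gamma_Z)$ is legal and all types $\Delta(Z,\gamma_Z,e)$ lie in $W$. Successive deletion computes $W$ in elementary time.

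The types met by a legal supervisor form a set with this closure property, so they belong to $W$. Conversely, using the patterns $\gamma_Z$ from a type in $W$ onward produces only legal pairs. In particular, a legal supervisor exists if and only if $Z_0\in W$.

## Appendix II: Proofs

### Proof of Lemma 1

Let $\lceil x\rceil$ be the least element of $V$ that is at least $x$. This map is monotone, fixes $V$, and commutes with finite minima. It also commutes with suprema, because $\bigvee_i\lceil x_i\rceil$ is an element of $V$ above every $x_i$. Hence $\mathcal P_l(\mathcal L^{\lceil S\rceil})=\lceil\mathcal P_l(\mathcal L^S)\rceil$. Both bounds take values in $V$, so they are preserved. ∎

### Proof of Proposition 1

**Case D1).** This is a graded form of the supremal controllable and normal construction [3], [22].

All controllable events are observable, so $\lambda_S(s)=\rho(P(s))$ for a map $\rho:E_o^*\to V$. This map satisfies $\rho(\epsilon)=1$ and $\rho(oe)\le\rho(o)$, with equality if $e\notin E_c$. Every such map arises from a supervisor, by setting $S(o)(e)=\rho(oe)$ for $e\in E_c$.

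Legality means $\rho\le\theta$, where
$$\theta(o)=\min\{\mathcal K(P_l(s)):P(s)=o,\ \mathcal L(s)>\mathcal K(P_l(s))\}$$
and $\min\emptyset=1$. Put
$$\rho^*(o)=\min\{\theta(o'v):o'\text{ is a prefix of }o,\ v\in(E_o\setminus E_c)^*\}.$$
Every legal $\rho$ satisfies $\rho(o)\le\rho(o')=\rho(o'v)\le\theta(o'v)$, so $\rho\le\rho^*$. If $\rho^*(\epsilon)=1$, then $\rho^*$ itself has the required properties and is legal.

Thus the instance is solvable exactly when $\rho^*(\epsilon)=1$ and the supervisor given by $\rho^*$ meets the lower bound. The cuts of $\theta$ are regular and computable from the summaries. Each cut of $\rho^*$ is obtained from one of them by complementations, a quotient, and a concatenation. The test therefore reduces to inclusions of regular languages of elementary size.

**Case D2).** For $w\in E_l^*$ let
$$Y_S(w)=\{\mu_S(s):P_l(s)=w,\ s\in\{\epsilon\}\cup E^*E_l\}.$$
This nonempty set determines $\mathcal A(w)$ and $\mathcal K(w)$. It also determines $\mathcal P_l(\mathcal L^S)(w)$, since trailing nonlocal events cannot raise a grade. Nonlocal events are unobservable, so $Y_S(we)$ is determined by $Y_S(w)$, $S(P(w))$, and $e$.

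Repeat the construction of Appendix I with $E_l^*$ in place of $E^*$ and $Y_S$ in place of $\mu_S$. Call a pair legal if every member of its closure satisfies both bounds. The instance is solvable exactly when the initial type belongs to the resulting set $W$.

**Case D3).** Let $S(o)(e)=\mathcal K(P_l(o)e)$ for $e\in E_l$, and $S(o)(e)=1$ otherwise. Then $\lambda_S(s)=\mathcal K(P_l(s))$, so $\mathcal P_l(\mathcal L^S)$ is the pointwise minimum of $\mathcal P_l(\mathcal L)$ and $\mathcal K$. Solvability is therefore equivalent to $\mathcal A\subseteq\mathcal P_l(\mathcal L)$, which is checked on the cuts.

**Case D4).** The case $E_l=\emptyset$ falls under D3), so let $E_l=\{a\}$. Let $n_0$ be the number of states of the automaton for $\mathcal A$, and put $\alpha=\mathcal A(a^{n_0})$. A path of length $n_0$ contains a cycle, so $\mathcal A(a^n)=\alpha$ for all $n\ge n_0$.

We claim that the instance is solvable if and only if some legal $S$ has

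(i) for each $n<n_0$, a string $s_n$ with $P_l(s_n)=a^n$ and $\mathcal L^S(s_n)\ge\mathcal A(a^n)$;

(ii) an infinite string with infinitely many $a$'s, all of whose prefixes have closed-loop grade at least $\alpha$.

These conditions clearly suffice. Conversely, let $S$ be a solution. Choose strings $s_n$ as in (i), and let $D$ bound their lengths. There are strings of closed-loop grade at least $\alpha$ with arbitrarily many $a$'s. One of them has prefixes $s$ and $sv$, with $a$ occurring in $v$, on which the map
$$s'\mapsto\big(\mu_S(s'),\ Z_S(P(s')),\ S(P(s')),\ \min\{|P(s')|,D+1\}\big)$$
agrees.

If $P(v)=\epsilon$, then $sv^\omega$ witnesses (ii). Otherwise $|P(s)|>D$. Define $S'$ by
$$S'(P(s)P(v)^mo)=S(P(s)o)$$
whenever $m\ge0$ and $P(v)$ is not a prefix of $o$. Let $S'=S$ on observations that do not extend $P(s)$.

By induction, $Z_{S'}(P(s)P(v)^mo)=Z_S(P(s)o)$, so $S'$ is legal. The strings $s_n$ are unaffected. Each copy of $v$ is read under the same patterns as the first, so $\mu_{S'}(sv^m)=\mu_S(s)$ for all $m$. This gives (ii) and proves the claim.

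Now view supervisors as $\Gamma$-labelled trees with node set $E_o^*$. Legality is recognized by a deterministic tree automaton whose states are types. Each of the $n_0+1$ requirements in (i) and (ii) is recognized by a nondeterministic Büchi tree automaton. It guesses the string and carries its summary, together with the number of $a$'s up to $n_0$, along the corresponding branch. An infinite string with a finite observation amounts to a cycle of summaries at one node, which is checked at that node. Intersection and emptiness for these automata take elementary time [23]. ∎

### Proof of Proposition 2

Let $H=E_o\setminus E_l$ and $d=|Q|$. We may assume $Z_0\in W$, since otherwise there is no solution.

The *grade* of a type is the largest closed-loop grade among its summaries. An *entry over* $w$ is an observation $o$ with $P_l(o)=w$ that is empty or ends in a local event. It is *live* if its type has positive grade.

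Since $E_l\subseteq E_o$, the value $\mathcal P_l(\mathcal L^S)(w)$ is the largest grade of a live entry over $w$, or zero if there is none. By promptness, every live entry over $we$ has the form $ove$, where $o$ is a live entry over $w$ and $v\in H^{<d}$.

A *plan* is a map $\pi:H^{<d}\to\Gamma$. If $o$ has type $Z$ and the supervisor uses $\pi(v)$ at $ov$, then the types of all $ov$ and $ove$ are determined. Call $\pi$ *admissible* for $Z$ if the pair at every such $ov$ is legal and has all its successor types in $W$. The $e$-*children* of $(Z,\pi)$ are the types of positive grade at the observations $ove$, counted with multiplicity.

Consider the following game. A position is a pair $(\kappa(w),m)$, where $m$ is a finite multiset of types in $W$. The initial position is $(\kappa(\epsilon),\{Z_0\})$. In each round, the controller chooses an admissible plan for each member of $m$, and the opponent then chooses $e\in E_l$. The next position consists of $\kappa(we)$ and all the $e$-children.

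A position is *bad* if its largest grade is below $\mathcal A(w)$. It *dominates* another position if it has the same first component and its multiset contains the other one. Stop a play at the first position that is bad or dominates an earlier position. The controller wins if this position is not bad.

After $i$ rounds the multiset has at most $|H^{<d}|^i$ members. Encode a position as a vector, using a unit vector for the first component. The dimension is elementary in the input, so F2) bounds the length of every play by an Ackermannian function. The game can therefore be solved in Ackermannian time.

A solution $S$ gives a winning strategy: use its live entries as the members, and use the plan $v\mapsto S(ov)$ for the entry $o$.

Conversely, take the finite tree of a winning strategy. For every leaf, fix a dominated ancestor and a type-preserving injection from the members of that ancestor into those of the leaf. We construct a supervisor that labels some entries by pairs $(x,i)$, where $x$ is an inner node and $i$ is a member of its multiset.

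The empty observation is labelled by the root and its only member. An entry labelled $(x,i)$ uses the plan prescribed for $i$ at $x$. Its $e$-children are labelled by the corresponding members of the $e$-successor of $x$. If that successor is a leaf, the children in the image of the fixed injection take the labels of their preimages, and the others get no label. At every observation not covered by the plan of a labelled entry, the supervisor uses $\gamma_Z$ for the current type $Z$.

All types stay in $W$ and all pairs are legal, so this supervisor is legal. By induction on $w$, there is an inner node with first component $\kappa(w)$ each of whose members labels an entry over $w$ of the same type. No inner node is bad, so the lower bound holds. The supervisor stores only a type, possibly a label, and a word in $H^{<d}$. It is therefore finite-state. ∎

### Proof of Proposition 3

A *route* is the label of a path from the initial vertex to a vertex in $X$. Its local projection has the form $\langle j_1\rangle\cdots\langle j_n\rangle$, and its observation has the form
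$$h^{2i_0}\ h\langle j_1\rangle h^{2i_1}\ \cdots\ h\langle j_n\rangle h^{2i_n},$$
with $i_0=0$ in $G_0$. The observation determines all the $i$'s and $j$'s, and hence the last vertex $x$. We call it a *token of kind $x$ over* $j_1\cdots j_n$. The *children* of a token $o$ under $j$ are the tokens $oh\langle j\rangle h^{2i}$, where $i$ is an index of $\phi(x,j)$.

A token $o$ *guesses* $b$ under $S$ if $sg_b\in L^S$ for some route $s$ with $P(s)=o$. It is *active* if it guesses some bit.

The plant strings whose local projection lies outside $K$ are exactly the labels of paths to $\bot$.

**Necessity.** Let $S$ be a solution. We record three properties.

(a) *No token guesses both bits.* Otherwise $suh$ and $s'hu$ lie in $L^S$ for routes $s,s'$ with the same observation $o$. Then $u$ is enabled at $oh$. As $z$ is uncontrollable, $suhuz\in L^S$, which is illegal.

(b) *Every active token over $j_1\cdots j_nj$ is a child of an active token over $j_1\cdots j_n$ whose guess is not wrong for $j$.* This follows from (1), (a), and the prefix closure of $L^S$.

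(c) *For all symbols $j_1,\dots,j_n,j$, some active token over $j_1\cdots j_n$ has a kind $x$ with $\phi(x,j)$ nonempty.* Indeed, $\langle j_1\rangle\cdots\langle j_n\rangle\langle j\rangle$ lies in $K$. It is thus the projection of a string of $L^S$, whose last codeword comes from an edge (1).

In $G_0$, the only token over the empty sequence is $\epsilon$, of kind $r_0$. Put $\nu=0$ in this case.

In $G_\infty$, applying (c) to an end symbol gives an active token $h^{4i+2}$ of kind $r_0$. Let it guess $b$. Suppose that a longer token $h^{2l}$ guesses some $b'$. Then all events of
$$h^{4i+2}\,g_b\,h^{2l-4i-3}\,g_{b'}\,z$$
are enabled, and this string is an alarm in (3). Hence no active token over the empty sequence is longer than an active token of kind $r_0$. There is therefore exactly one active token of kind $r_0$, and the number of active tokens of kind $B$ is at most $2^n-1$ for some $n$. Put $\nu=\nu_n$.

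Suppose that $N$ accepts from $\nu$. We follow an accepting run and attach a bit to each transition so as to maintain this invariant at every configuration $(r,\nu')$:

> Over the sequence constructed so far, there is at most one active token of kind $r$, there are at most $2^{\nu'(c)}-1$ active tokens of each counter kind $c$, and there are no other active tokens.

The invariant holds initially. By (b), it suffices to count children. The token of kind $r$ passes to the next state, and the counts of the counters not involved cannot grow. For the counter $c$ involved, with value $k$, there are three cases.

- After an increment there are at most $2(2^k-1)+1=2^{k+1}-1$ active tokens of kind $c$.
- At a decrement, use (a) to choose a bit $\beta$ guessed by at most half of them. At most $\lfloor(2^k-1)/2\rfloor=2^{\max\{k-1,0\}}-1$ remain.
- At a test $k=0$. No token of kind $c$ is active, so no active token of kind $\top$ arises.

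At the end of the run, all active tokens have kind $r_f$ or a counter kind. Their lists for an end symbol are empty, contrary to (c). Thus $N$ does not accept from $\nu$.

**Sufficiency.** Suppose that $N$ does not accept from $\nu$, where $\nu=0$ for $G_0$ and $\nu=\nu_n$ for $G_\infty$. We *select* certain tokens and give each selected token of a counter kind a nonnegative integer *tag*.

In $G_0$, select $\epsilon$. In $G_\infty$, select $h^{4i}$ with tag $i+1$ for $0\le i<2^n-1$, and select the token $h^{4(2^n-1)+2}$ of kind $r_0$.

The *bit* of a selected token is the parity of its tag, or $0$ if it has no tag. Its children under $j$ are selected whenever its bit is not wrong for $j$. Tags are passed on as follows.

- Under an increment of $c$, a token of kind $c$ with tag $m$ has children with tags $2m$ and $2m+1$. A child of kind $c$ of a state token gets tag $1$.
- Under a decrement of $c$, the selected child of a token of kind $c$ with tag $m$ gets tag $\lfloor m/2\rfloor$.
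- In all other cases, a child of a counter kind keeps the tag of its parent.

Let $S$ always enable every event other than $u$. For each selected token $o$, it enables $u$ at $o$ if the bit is $0$, and at $oh$ if the bit is $1$. It disables $u$ everywhere else.

The final run of $h$'s in a token has even length, so the sets $\{o,oh\}$ are disjoint for distinct tokens. Hence no alarm (2) can be completed. Neither can an alarm in (3), because the selected initial token of kind $r_0$ is the longest selected initial token. Thus $S$ is legal. By induction, every selected token is the observation of a route in $L^S$.

We show that, over every sequence of symbols, one of the following holds.

1. A token of kind $\top$ is selected.
2. The sequence spells a run from $(r_0,\nu)$ to some $(r,\nu')$, and a token of kind $r$ is selected. For each counter $c$, every tag $m$ with $1\le m<2^{\nu'(c)}$ occurs on a selected token of kind $c$.

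The second alternative holds initially, and the first persists once it holds. Assume the second, and append a symbol.

An end symbol gives the first alternative, since $r\ne r_f$. So does a transition that does not start at $r$. A test of a positive counter also gives the first alternative, through the token with tag $1$.

Any other symbol extends the run. After an increment, the required tags are $1$ and the numbers $2m,2m+1$. After a decrement with bit $\beta$, each required tag $m$ comes from the token with tag $2m+\beta$, whose bit is $\beta$. All other required tags are inherited. This completes the induction.

Every concatenation of codewords is therefore the local projection of a route in $L^S$. By prefix closure, $P_l(L^S)=K$. ∎

### Proof of Lemma 2

Let $M$ start with zero counters, and let each of its decrements be the nonzero branch of a zero test. Add a counter that is incremented after every original step. The sum of the counters of $M$ is then bounded if and only if $M$ halts.

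The machine $N$ has the counters of $M$ and the counter $B$. Unconditional moves are implemented by testing a further counter that is never incremented. A *transfer* decrements one counter and then increments another. It preserves the total of all counters unless it makes an error, in which case the total grows by one.

At $r_0$, the machine either tests $B$ and enters $r_f$, or begins a round consisting of three phases.

1. It simulates $M$ from its first instruction. An increment of $c$ becomes a transfer from $B$ to $c$. A conditional decrement becomes a choice between testing $c$ and transferring from $c$ to $B$. Between instructions, $N$ may test $B$ and leave this phase. There is no other exit.
2. For each counter $c$ of $M$ in turn, it repeats transfers from $c$ to $B$ and finishes by testing $c$.
3. It decrements $B$ and returns to $r_0$.

Whenever $N$ is at $r_0$, the whole total is in $B$.

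Suppose that $M$ does not halt. Starting with $B=n\ge1$, the error-free simulation eventually exhausts $B$, and the round can be completed with $B=n-1$. Thus $N$ accepts from every $\nu_n$.

Suppose that $M$ halts, and that its counter sum always stays below $m$. In a round starting with $B\ge m$, an error-free simulation follows $M$ and keeps $B$ positive. Every completed round therefore contains an error, which compensates for the final decrement. Hence $B\ge m$ at every visit to $r_0$, and $N$ does not accept from $\nu_m$. ∎

### Proof of Proposition 4

Choose $h\in E_o\setminus E_l$. If some event $a\in E_l\setminus E_o$ is controllable, put $u=a$ and $v=a$. Otherwise choose $a\in E_l\setminus E_o$ and $u\in E_c\setminus E_o$, and put $v=ua$. In the latter case $u$ is not local and $a$ is uncontrollable.

In both cases $P(v)=\epsilon$, $P_l(v)=a$, and all events of $v$ are enabled at an observation exactly when $u$ is. Choose $y\in E_l\setminus\{a\}$, and note that $y\ne u$.

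Let $f,f'$ be as in F3), and number the letters of a word from $0$. For $1\le i\le k$ and $r\ge1$, a *block* of index $i$ is
$$[i,r]=h^{i-1}v^rh^{k-i+1}.$$
A *mixed block* is $h^{i-1}v^rh^{i'-i}v^{r'}h^{k-i'+1}$, with $1\le i<i'\le k$ and $r,r'\ge1$. Every block, mixed or not, has observation $h^k$.

An $f$-*check* is a string
$$[i_1,4|f(i_1)|]\ \cdots\ [i_{t-1},4|f(i_{t-1})|]\ [i_t,4p+2\sigma+2]\ y,$$
where $t\ge1$, $0\le p<|f(i_t)|$, and $\sigma$ is letter $p$ of $f(i_t)$. Its local projection is
$$a^{4n+2\sigma+2}y,\qquad n=|f(i_1\cdots i_{t-1})|+p.\tag{4}$$
An $f'$-*check* is defined in the same way from $f'$, except that $\sigma$ is the complement of letter $p$ of $f'(i_t)$.

An *alarm* is a sequence of blocks and mixed blocks, containing at least one mixed block, followed by $y$. The plant generates the prefixes of all checks and alarms. This language is effectively regular, and it is prompt because every block contains $a$.

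The strings of $K'$ ending in $y$ are exactly the strings (4) with $n\ge0$ and $\sigma\in\{0,1\}$. Given an infinite sequence $x=x_1x_2\cdots$, consider the checks whose index sequences are prefixes of $x$. For each $n$, the $f$-checks produce exactly $\sigma=f(x)_n$, and the $f'$-checks produce exactly $\sigma=1-f'(x)_n$. These checks therefore produce all strings (4) if and only if $f(x)=f'(x)$.

Suppose that $f(x)=f'(x)$. Enable $u$ exactly at the observations $h^{(t-1)k+x_t-1}$, $t\ge1$, and always enable all other events. No mixed block can be completed, and the checks in $L^S$ are precisely those that follow $x$. Hence $P_l(L^S)=K'$.

Conversely, let $S$ be a solution. If an alarm belonged to $L^S$, repeating one occurrence of $v$ would give another alarm in $L^S$. One of the two would contain an odd number of $a$'s, which is illegal. So $L^S$ contains no alarm, and every string (4) is produced by a check.

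Suppose that two checks in $L^S$ have different indices in their $t$-th blocks. Insert $v$ into the $t$-th block of the first check, at the position used by the second. This changes no observation, and $u$ is enabled there. The result is an alarm in $L^S$, a contradiction.

The index sequences of the checks in $L^S$ are thus prefixes of one sequence $x$, which is infinite because $n$ is unbounded in (4). It follows that $f(x)=f'(x)$. The proposition now follows from F3). ∎

### Proof of Theorem 1

Part 1) is Proposition 1. In part 2), undecidability follows from Proposition 3(2) and Lemma 2. Ackermann-hardness on prompt plants follows from Proposition 3(1) and F1), and Proposition 2 gives the matching upper bound. Part 3) is Proposition 4. ∎

### Proof of Corollary 1

We first show that $G_\infty$ has a finite-state solution whenever it has a solution. Take the finitely many initial tokens selected in the sufficiency proof of Proposition 3. Among the edges (3), keep only those leading to these tokens. The resulting plant is prompt and is solved by the supervisor constructed there. By Proposition 2 it has a finite-state solution.

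Modify this solution to disable $u$ at every observation in $h^*$ other than $o$ and $oh$ for the selected initial tokens $o$. It remains finite-state, and its behavior on the smaller plant is unchanged. On $G_\infty$ it completes no alarm in (3), and every closed-loop string containing a local event belongs to the smaller plant. It therefore solves $G_\infty$. Undecidability for finite-state supervisors follows from Lemma 2.

Whether a given finite-state supervisor is a solution can be checked in elementary time, by inclusions between regular cuts. A computable size bound would thus give a decision procedure by enumeration. On prompt plants, a primitive recursive bound would give a primitive recursive procedure, contrary to Ackermann-hardness. ∎

### Proof of Corollary 2

Let $N$ be as in Lemma 2, and let $L$ be the language of $G_\infty$. Define
$$\mathcal L(s)=\begin{cases}1,& s\in L\text{ and }P_l(s)\in K,\\ \tfrac12,& \text{for all other }s\in L\cup K,\\ 0,&\text{otherwise.}\end{cases}$$
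Both cuts are regular and prefix closed, so a fuzzy automaton for $\mathcal L$ can be computed. The exact specification is the crisp language $K$.

The $\frac12$-cut is solved by always disabling $u$ and nothing else. No alarm can then be completed, and the strings of $K$ realize themselves.

The $1$-cut is solved by enabling everything, which is legal by the definition of $\mathcal L$. To see that every codeword sequence is produced, follow it from the vertex $r_0$. This can fail only at an end symbol read at $r_f$. In that case an earlier symbol tests $B$, and no end symbol precedes it. A route that starts at the vertex $B$ and never uses a wrong bit reaches $\top$ at the first such test, and it produces the whole sequence.

A solution for $G_\infty$ also solves the fuzzy instance. Conversely, take a solution of the fuzzy instance and enable exactly the events to which it gives degree $1$. On $G_\infty$, this crisp supervisor produces every string of $K$. It completes no alarm, since that alarm would have had closed-loop grade $\frac12$. The fuzzy instance is therefore solvable exactly when $G_\infty$ is. ∎

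### Proof of Corollary 3

Put $E_o=E_{1o}$, $E_c=E_{1c}\cup E_{2c}$, and $E_l=E_{2o}$. This architecture falls under case 2) of Theorem 1, and we can choose $u\in E_{1c}\setminus E_{1o}$. Use the plant $G_\infty$ with
$$\mathcal A_1=\{\epsilon\},\qquad \mathcal K_1=E_{1o}^*,\qquad \mathcal A_2=\mathcal K_2=K.$$
Since $E_{2o}\subseteq E_{1o}$, any pair $S_1,S_2$ acts as a single supervisor for this architecture. Conversely, a solvable instance has a solution that disables only $u$, by Proposition 3. Supervisor $S_1$ can implement it while $S_2$ enables everything. The two problems are thus equivalent on these instances, and Lemma 2 applies. ∎

## References

[1] P. J. Ramadge and W. M. Wonham, "Supervisory control of a class of discrete event processes," *SIAM J. Control Optim.*, vol. 25, 1987.

[2] F. Lin and H. Ying, "Modeling and control of fuzzy discrete event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 32, 2002.

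[3] Y. Cao and M. Ying, "Observability and decentralized control of fuzzy discrete-event systems," *IEEE Trans. Fuzzy Syst.*, vol. 14, pp. 202–216, 2006; arXiv:cs/0405068.

[4] F. Lin and W. M. Wonham, "Decentralized supervisory control of discrete-event systems," *Inform. Sci.*, vol. 44, 1988.

[5] K. Rudie and W. M. Wonham, "Think globally, act locally: Decentralized supervisory control," *IEEE Trans. Automat. Control*, vol. 37, 1992.

[6] S. Jiang and R. Kumar, "Decentralized control of discrete event systems with specializations to local control and concurrent systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 30, 2000.

[7] X. Yin and S. Lafortune, "On the maximally-permissive range control problem in partially-observed discrete event systems," in *Proc. IEEE CDC*, 2016.

[8] O. Boutin, J. Komenda, T. Masopust, K. Schmidt, and J. H. van Schuppen, "Hierarchical control with partial observations: Sufficient conditions," in *Proc. IEEE CDC-ECC*, 2011.

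[9] S. Miao, J. Komenda, T. Masopust, and Y. Ji, "Supervisory control under partial observation: Where observation consistency becomes decidable," arXiv:2609.27899, 2026.

[10] S. Tripakis, "Undecidable problems of decentralized observation and control on regular languages," *Inform. Process. Lett.*, vol. 90, 2004.

[11] J. G. Thistle, "Undecidability in decentralized supervision," *Systems Control Lett.*, vol. 54, 2005.

[12] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126, 2026.

[13] P. Hofman and P. Totzke, "Trace inclusion for one-counter nets revisited," arXiv:1404.5157, 2014.

[14] R. Mayr, "Undecidable problems in unreliable computations," *Theoret. Comput. Sci.*, vol. 297, 2003.

[15] S. Almagor, U. Boker, P. Hofman, and P. Totzke, "Parametrized universality problems for one-counter nets," in *Proc. CONCUR*, 2020; arXiv:2005.03435.

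[16] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, and A. A. Godbole, "Controlling a population," *Log. Methods Comput. Sci.*, vol. 15, 2019.

[17] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin, and S. Toruńczyk, "Energy and mean-payoff games with imperfect information," in *Proc. CSL*, 2010.

[18] S. Schmitz, "Complexity hierarchies beyond Elementary," *ACM Trans. Comput. Theory*, vol. 8, 2016.

[19] Ph. Schnoebelen, "Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets," in *Proc. MFCS*, 2010.

[20] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen, "Ackermannian and primitive-recursive bounds with Dickson's lemma," in *Proc. LICS*, 2011.

[21] K. Ruohonen, "Reversible machines and Post's correspondence problem for biprefix morphisms," *Elektron. Informationsverarb. Kybernet.*, vol. 21, 1985.

[22] R. D. Brandt, V. Garg, R. Kumar, F. Lin, S. I. Marcus, and W. M. Wonham, "Formulas for calculating supremal controllable and normal sublanguages," *Systems Control Lett.*, vol. 15, 1990.

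[23] W. Thomas, "Automata on infinite objects," in *Handbook of Theoretical Computer Science*, vol. B. Elsevier, 1990.
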